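\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newtheorem{mycorollary}{Corollary}
\newtheorem{myproposition}{Proposition}
\theoremstyle{definition}
\newtheorem{mydefinition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\relu}{ReLU}

\title{Interactive Certification of Reachability for Norm-Bounded\\ Analytic Neural Networks with a Single Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
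\maketitle

\begin{abstract}
Black-box reachability analysis bounds the output of a deep neural network (DNN) over a box of inputs using only evaluations and a Lipschitz constant. The number of evaluations is independent of the number of neurons, but exponential in the input dimension $n$. We show that, for activations analytic in a strip, such as sigmoid and tanh, the result of this analysis can be checked with \emph{one} evaluation. The check is made by a randomised verifier that talks to an untrusted prover, which may use exponential time. The verifier sees no weights and uses no cryptography. It needs the depth $L$ and a bound $K$ on the products of the layer norms, with the box scaled to $[-1,1]^n$. For tolerance $\eps$ and a fixed number of outputs, its time is polynomial in $n$, $e^{K\sqrt L}$ and $\log(1/\eps)$, and the number of bits it requests from the evaluation is polynomial in $\log n$, $e^{K\sqrt L}$ and $\log(1/\eps)$. For sigmoid and tanh networks of fixed depth and unrestricted width, at a fixed small tolerance, polynomial-time certification of this kind is possible if and only if $K=O(\log n)$. For ReLU networks with two hidden layers, $\frac13(K/(11\eps))^n$ evaluations are necessary even with a prover.
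\end{abstract}

\section{Introduction}

Before a deep neural network (DNN) goes into a safety-critical system, someone other than its developer usually has to be convinced that it behaves well on a whole set of inputs. Ruan, Huang and Kwiatkowska \cite{RHK} expressed safety, output range and robustness requirements as a single reachability problem: for a network $f$, a box $X$ and a Lipschitz function $o$ of the outputs, find the least and the greatest value of $o\circ f$ on $X$. Their tool, DeepGO, needs only a Lipschitz constant $K$ and the ability to evaluate $f$. It therefore handles sigmoid, tanh and softmax layers as readily as ReLU layers, and the number of evaluations does not depend on the number of neurons.

This approach to certification faces two obstacles. First, in dimension $n$ and at tolerance $\eps$, the worst-case number of evaluations grows like $(K/\eps)^n$. Second, the work cannot be delegated. The evidence for the answer is the list of evaluations, any one of which could conceal a violation, so an assessor who distrusts the developer has to repeat them.

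This paper shows that the second obstacle depends on the activation function. We let the assessor, called the \emph{verifier}, question an untrusted \emph{prover} as well as evaluate the network. Let the network have $m$ outputs and at most $L$ hidden layers of any width, let $X=[-1,1]^n$, and let $K$ bound the products of the $\ell_\infty$ operator norms of its layers. We prove the following.

\begin{enumerate}
\item \emph{One evaluation suffices for activations analytic in a strip}, with or without a softmax output (Theorem~\ref{thm:main}). With $J=e^{O(K\sqrt L)}\log(1/\eps)$, the verifier certifies both ends of the reachability interval in time $\poly(n,m,J)$. Its only contact with the network is one evaluation to $\poly(J,\log (2nm))$ bits.
\item \emph{A prover does not help for ReLU} (Theorem~\ref{thm:relu}). With two hidden layers, every verifier needs $\frac13(K/(11\eps))^n$ evaluations at any precision. This matches a grid search up to a constant in the base.
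\item \emph{The precision is optimal up to a polynomial} for sigmoid and tanh networks of fixed depth (Theorem~\ref{thm:prec}). If $K\le n^{1/8}$ and $\eps\le1/144$, a verifier with fewer than $\frac16e^{\sqrt n/2}$ evaluations needs $\Omega(e^{K/2}\log n\log(1/\eps))$ bits. At fixed depth and fixed $\eps\le 1/144$, polynomial time is possible exactly when $K=O(\log n)$ (Corollary~\ref{cor:threshold}).
\end{enumerate}

Like the nested optimisation of \cite{RHK}, our protocol removes the input variables one at a time. Algebraic proof systems can do this by following a single branch of the nesting, but they need exact values of a low-degree polynomial. A network is not a polynomial and its values are only approximate. Analytic continuation solves the first difficulty: it provides a polynomial that is close to $f$ on all of $X$ and is determined by $f$ near the centre of $X$. The second is harder, because every round of an approximate protocol costs digits, and there are at least $n$ variables to remove. We therefore round the polynomial to one with integer coefficients and remove the inputs in exact arithmetic. We then \emph{prove the rounding itself}, by an approximate protocol whose number of rounds is polylogarithmic in $n$.

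These are complexity results, and we have not implemented the protocol. The honest prover may take exponential time. The guarantee concerns the real-valued network and requires one trusted evaluation in extended precision. As in \cite{RHK}, the bound $K$ must be trusted. It scales with the radius of the original box, so the protocol is efficient for norm-controlled networks or small boxes.

\section{Related Works}

\noindent{\bf Black-box Reachability.}
DeepGO \cite{RHK} nests a one-dimensional Lipschitz optimiser over the input dimensions. The instance-dependent cost of certified Lipschitz optimisation is studied by Bachoc, Cesari and Gerchinovitz \cite{BCG} and by Zhao \cite{Zhao}. These works have no prover, and their worst-case cost is exponential in $n$.

\medskip\noindent{\bf Sampling Complexity.}
Berner, Grohs and Voigtlaender \cite{BGV} use hidden bumps to show that uniform learning of ReLU networks is intractable. Theorem~\ref{thm:relu} is that standard argument in the presence of a prover. Grohs and Tr\"odler prove sampling lower bounds for tanh networks at finite precision \cite{GT1}, and stable recovery from a number of samples linear in the number of parameters \cite{GT2}. Taylor expansion as a route to tractability appears in \cite{Vyb,MUV}, and ridge functions as hard instances in \cite{MUV}. Summing a power series beyond its disc of convergence is classical \cite{Hardy}. Trefethen \cite{Tre} quantifies the exponential loss of digits in continuation along a strip, which is the phenomenon behind our factor $e^{\Theta(K)}$.

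\medskip\noindent{\bf Interactive Proofs.}
Our exact stage is the protocol of Lund et al.\ \cite{LFKN} and Shamir \cite{Sha}, in the form given by Shen \cite{Shen}. Such protocols fail for arbitrary oracles \cite{FS}, but work given exact access to a low-degree extension of the oracle \cite{AW}. Our approximate stage checks a computation layer by layer, as in \cite{GKR}. It rests on the same principle as the approximate sum-check protocol of Bitan et al.\ \cite{Bitan}: a low-degree polynomial that is large somewhere is seldom very small. Making a rounding stable by a random shift is an idea of Saks and Zhou \cite{SZ}. What we add is the passage from an analytic black box to an exact algebraic oracle, at a precision polylogarithmic in the dimension.

\medskip\noindent{\bf Proof Systems for DNNs.}
SafetyNets \cite{GGG} gives interactive proofs for individual inferences. Zhong et al.\ \cite{Zhong} give zero-knowledge proofs of guarantees obtained from linear relaxations. Both work with the internal description of the network. So does a direct application of $\mathrm{IP}=\mathrm{PSPACE}$, in which the verifier reads every weight. We know of no earlier method that certifies the global range of a sigmoid or tanh network from a number of evaluations independent of both its size and its input dimension.

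\section{Analytic Continuation of DNNs}

We write $\norm{\cdot}$ for the $\ell_\infty$ norm and for the operator norm that it induces. The input box is $X=[-1,1]^n$. Any other box is reduced to this one by absorbing a translation and a scaling into the first layer.

\begin{mydefinition}[Network Class]
Let $K,L\ge1$. The class $\Net_\sigma(L,K)$ consists of the functions $f:\R^n\to\R^m$ given by
\[
f(x)=W_{L'+1}\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_{L'+1},\qquad L'\le L,
\]
optionally followed by softmax, such that $\norm{f(0)}\le K$ and $\norm{W_i}\cdots\norm{W_1}\le K$ for every $i$. The widths are arbitrary and the parameters are real.
\end{mydefinition}

\begin{mydefinition}[Analytic Activation]
An activation $\sigma:\R\to\R$ is \emph{analytic in a strip} if it is $1$-Lipschitz and $\sigma'$ extends to a bounded holomorphic function on some strip $|\im z|<\tau$.
\end{mydefinition}

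Sigmoid, tanh, softplus and arctan satisfy this definition. So do GELU and SiLU after division by their Lipschitz constants. The protocol uses only the following property of a network.

\begin{mydefinition}[Complex Lipschitz Continuity]
Let $M$ and $1/\rho$ be positive integers. A function $f:\R^n\to\R^m$ belongs to $\A(\rho,M)$ if $\norm{f(0)}\le M$ and $f$ extends holomorphically to $\{z\in\mathbb C^n:\norm{\im z}<\rho\}$, with $\norm{Df(z)}\le M$ there.
\end{mydefinition}

\begin{mytheorem}\label{thm:tube}
If $\sigma$ is analytic in a strip, then $\Net_\sigma(L,K)\subseteq\A(\rho,\lceil 8K\rceil)$ with $1/\rho=O(K\sqrt L)$. The implied constant depends only on $\sigma$.
\end{mytheorem}

\begin{proof}
By Cauchy's estimates, $\sigma''$ and $\sigma'''$ are bounded on $|\im z|\le\tau/2$. For real $a$ and $|v|\le\tau/2$ we have $\sigma'(a+iv)=\sigma'(a)+iv\sigma''(a)+O(v^2)$. The first term is real and the second is imaginary, so $|\sigma'(a+iv)|\le1+O(v^2)$. Hence there is $v_0=\Omega(1/\sqrt L)$, with $v_0\le\pi/4$, such that for $|v|\le v_0$,
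\[
|\sigma'(a+iv)|\le 1+\tfrac1{2L},\qquad |\im\sigma(a+iv)|\le\bigl(1+\tfrac1{2L}\bigr)|v|.
\]
Take $1/\rho=\lceil 2K/v_0\rceil$ and $\norm{\im z}<\rho$. Since $(1+\frac1{2L})^L<2$, induction over the layers shows that the output of every affine layer has imaginary part less than $2K\rho\le v_0$. So the network before softmax is holomorphic, and its Jacobian has norm at most $2K$.

For softmax, $p_j=e^{y_j}/\sum_ke^{y_k}$, the condition $\norm{\im y}\le\pi/4$ gives $|\sum_ke^{y_k}|\ge2^{-1/2}\sum_k|e^{y_k}|$. Thus softmax is holomorphic there and $\sum_j|p_j|\le\sqrt2$. Its Jacobian sends $h$ to $(p_j(h_j-\sum_kp_kh_k))_j$ and has norm at most $\sqrt2(1+\sqrt2)<4$.
\end{proof}

\section{Problem Formulation}

Let $1/\eps\ge2$ be an integer. Let $o:\R^m\to\R$ be $1$-Lipschitz, and computable at a rational point to accuracy $\eta$ in time polynomial in the length of the point and $\log(1/\eta)$. Put $w=o\circ f$.

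\begin{mydefinition}[Reachability Claim]
A claim is a pair $(l,u)$ of rationals of polynomial bit length. It is \emph{$\delta$-accurate} if $|l-\min_Xw|\le\delta$ and $|u-\max_Xw|\le\delta$.
\end{mydefinition}

As in \cite{RHK}, the choice $o(y)=y_j$ gives output range analysis, and $u-l$ estimates the reachability diameter. For $o(y)=\frac12(\max_{i\ne j}y_i-y_j)$, an $\eps$-accurate claim with $u<-\eps$ shows that every input in $X$ receives label $j$.

\begin{mydefinition}[Evaluation]
An evaluation of \emph{precision} $p$ takes a rational $x\in X$ and returns some $y\in2^{-p}\Z^m$ with $\norm{y-f(x)}\le2^{-p}$. It is charged at least $p$ steps.
\end{mydefinition}

Our protocol works for any such answers. Our lower bounds hold even when the answers are rounded to the nearest multiple of $2^{-p}$.

\begin{mydefinition}[Certifier]
A certifier for a class of functions consists of a randomised verifier and an honest prover. The verifier receives $n,m,\eps$, the parameters of the class and a claim. It may exchange messages with the prover and make evaluations of $f$. For every $f$ in the class, the following must hold.
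\begin{itemize}
\item \emph{Completeness.} If the claim is $\eps/10$-accurate, the honest prover is accepted with probability at least $2/3$.
\item \emph{Soundness.} If the claim is not $\eps$-accurate, every prover is accepted with probability at most $1/3$. This prover may know $f$ and has unlimited computing power.
\end{itemize}
We count only the evaluations made by the verifier.
\end{mydefinition}

\section{Certified Reachability with One Evaluation}

\begin{mytheorem}\label{thm:main}
The class $\A(\rho,M)$ has a certifier that makes at most one evaluation. For some $J=O(e^{3/\rho}\log(M/\eps))$, the verifier runs in time $\poly(n,m,J)$ and the evaluation has precision $\poly(J,\log(2nm))$. The honest prover needs only evaluations of $f$ and space $\poly(n,m,J)$.

In particular, if $\sigma$ is analytic in a strip, this holds for $\Net_\sigma(L,K)$ with $J=e^{O(K\sqrt L)}\log(1/\eps)$.
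\end{mytheorem}

The second statement follows from the first and Theorem~\ref{thm:tube}. For the rest of the section, fix $f\in\A(\rho,M)$, put $\eta=\eps/10$, and fix an integer $J$ satisfying
\begin{equation}\label{eq:J}
J\ge e^{2/\rho}\bigl(\ln(8M/\eta)+2/\rho\bigr)
\end{equation}
and at most twice the right-hand side. Then $J\ge3$, and $1/\rho$, $\log M$ and $\log(1/\eta)$ are all $O(J)$. Let $f_j$ be the homogeneous part of degree $j$ of the Taylor series of $f$ at $0$.

\subsection{One-dimensional Case}

We first study $f$ along a line through the origin. For $x\in X$, the function $t\mapsto f(tx)$ is holomorphic on the strip $|\im t|<\rho$, its derivative is bounded by $M$, and its Taylor coefficients are the vectors $f_j(x)$. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
\norm{f_j(x)}\le M\rho^{-j}\qquad(x\in X,\ j\ge0).
\end{equation}
The Taylor series may diverge at $t=1$, but it can be summed with weights that depend on neither $f$ nor $x$.

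\begin{mylemma}\label{lem:sum}
From $\rho,M,\eta$ one can compute, in time $\poly(J)$, rationals $\lambda_0,\dots,\lambda_J\in[0,1]$ such that
\[
\Bigl\lVert f(x)-\sum_{j=0}^J\lambda_jf_j(x)\Bigr\rVert\le\eta\qquad\text{for all }x\in X.
\]
\end{mylemma}

\begin{proof}
The map $\varphi(z)=\frac{4\rho}\pi\artanh z$ takes the unit disc onto the strip. Its Taylor coefficients are nonnegative and $\varphi(0)=0$. We have $\varphi(z_0)=1$ for $z_0=\tanh\frac\pi{4\rho}$, and $1-z_0\ge e^{-2/\rho}$.

Write $f(\varphi(z)x)=\sum_kc_kz^k$. The derivative of this function has norm at most $\frac{4M}{\pi}(1-|z|^2)^{-1}$. Cauchy's estimate for the derivative on $|z|=1-1/k$ gives $\norm{c_k}\le4eM/\pi<4M$ for $k\ge2$, and the same bound is immediate for $k=1$. By \eqref{eq:J},
\[
\Bigl\lVert f(x)-\sum_{k\le J}c_kz_0^k\Bigr\rVert\le\frac{4Mz_0^{J}}{1-z_0}\le4Me^{2/\rho}\exp(-Je^{-2/\rho})\le\frac\eta2 .
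\]
The partial sum equals $\sum_{j\le J}\lambda_j^*f_j(x)$, where $\lambda^*_j$ is the value at $z_0$ of the Taylor polynomial of degree $J$ of $\varphi^j$. Thus $0\le\lambda_j^*\le\varphi(z_0)^j=1$. Compute $\lambda_j\in[0,1]$ within $\eta\rho^J/(2M(J+1))$ of $\lambda_j^*$. By \eqref{eq:cauchy}, this adds an error of at most $\eta/2$.
\end{proof}

We will use an elementary interpolation bound. Put
\[
I_N=\{1/N,2/N,\dots,1\},\qquad A_N=(J+1)(2N)^J.
\]
A Lagrange basis polynomial for $J+1$ nodes in $I_N$ has coefficients whose absolute values sum to at most $(2N)^J$. Therefore, for a vector-valued polynomial $\Delta(\tau)=\sum_{j\le J}\Delta_j\tau^j$,
\begin{equation}\label{eq:interp}
\norm{\Delta}\le\beta\text{ at $J+1$ points of }I_N\quad\Longrightarrow\quad\sum_j\norm{\Delta_j}\le A_N\beta .
\end{equation}

The next test is the only place where the verifier evaluates the network.

\begin{mylemma}[Ray Test]\label{lem:ray}
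Let $x\in X$ and $\delta\in(0,1)$ be rational. Put $N=20J$, $h=\delta\rho^{J+1}/(16MA_N)$ and $\beta=\delta h^J/A_N$. Given $g_0,\dots,g_J\in\Q^m$, draw $\tau\in I_N$ uniformly, evaluate $f(h\tau x)$ to within $\beta/8$, and accept if and only if the result is within $\beta/2$ of $\sum_jg_j(h\tau)^j$. Then:
\begin{enumerate}
\item[(a)] if $\max_j\norm{g_j-f_j(x)}\le\beta/(8J+8)$, the test accepts;
\item[(b)] if $\max_j\norm{g_j-f_j(x)}>\delta$, it accepts with probability at most $1/20$.
\end{enumerate}
Moreover, $J+1$ such evaluations determine $f_0(x),\dots,f_J(x)$ to within $\delta$.
\end{mylemma}

\begin{proof}
Since $h\le\rho/2$, the Taylor terms of degree greater than $J$ contribute at most $2M(h/\rho)^{J+1}=\beta/8$, by \eqref{eq:cauchy}. So the difference examined by the test is within $\beta/4$ of
\[
\Delta(\tau)=\sum_{j\le J}(g_j-f_j(x))h^j\tau^j .
\]
In case (a), $\norm{\Delta(\tau)}\le\beta/8$ and the test accepts. In case (b), $\Delta$ has a coefficient of norm greater than $\delta h^J=A_N\beta$. By \eqref{eq:interp}, $\norm{\Delta(\tau)}\le\beta$ for at most $J$ values of $\tau$, and the test rejects for all the others. Finally, if the $g_j$ interpolate $J+1$ evaluations, then $\norm\Delta\le\beta/4$ at the nodes, and \eqref{eq:interp} gives $\norm{g_j-f_j(x)}\le\delta$.
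\end{proof}

\subsection{Multi-dimensional Case}

The protocol has four stages. Stage 1 replaces $f$ by a polynomial $S$ with integer coefficients, which is never written down. Stage 2 reduces the reachability claim to an equation between integers. Stage 3 reduces that equation to one approximate value of a real polynomial, and Stage 4 checks this value by the ray test.

By adding unused inputs and zero outputs, we assume that $n+1$ and $m$ are powers of two. Stages 2 and 3 both use the linearisation operator
\[
(\Lambda_jF)(z)=(1-z_j)\,F(z)|_{z_j=0}+z_j\,F(z)|_{z_j=1}.
\]
It preserves the values of $F$ at Boolean points. To \emph{linearise} $F$ is to apply $\Lambda_j$ for every variable, which produces the multilinear extension of those values.

\subsubsection{Stage 1: Rounding to an Integer Polynomial}

For $\zeta=(\zeta_0,\dots,\zeta_n)$, define
\[
H(\zeta)=\sum_{j=0}^J\lambda_j\,\zeta_0^{J-j}f_j(\zeta_1,\dots,\zeta_n).
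\]
This polynomial is homogeneous of degree $J$, and $\norm{H(1,x)-f(x)}\le\eta$ on $X$ by Lemma~\ref{lem:sum}. On $[-1,1]^{n+1}$ its norm is at most $R=(J+1)M\rho^{-J}$.

We describe $H$ by a table of values with short indices. An index is a tuple $\alpha=(k,a_1,s_1,\dots,a_J,s_J)$ with $k\in\{1,\dots,m\}$, $a_i\in\{0,\dots,n\}$ and $s_i\in\{0,1\}$. We identify the indices with $\{0,1\}^d$, where
\[
d=\log_2m+J\log_2(2n+2).
\]
Write $e_a$ for standard basis vectors. For $\zeta\in\R^{n+1}$ and $c\in\R^m$, put
\[
E(\alpha)=e_k,\qquad \xi(\alpha)=\frac1J\sum_{i=1}^Js_ie_{a_i},\qquad \omega_{\zeta,c}(\alpha)=c_k\prod_{i=1}^J(2s_i-1)\zeta_{a_i}.
\]
We use the same symbols for their multilinear extensions to $z\in[0,1]^d$. These can be evaluated in polynomial time, because each is a sum or a product of functions of disjoint blocks of bits, and each block has at most $\max(m,2n+2)$ values. Define
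\[
T(z)=\langle E(z),H(\xi(z))\rangle .
\]
On $[0,1]^d$, the vector $E(z)$ is a probability vector and $\xi(z)\in[0,1]^{n+1}$, so $|T|\le R$. The degree of $T$ in each variable is at most $J$.

By the polarisation formula, the symmetric $J$-linear form of $H$ takes the value $\frac1{J!}\sum_{s}\prod_i(2s_i-1)H(\sum_is_ie_{a_i})$ at $(e_{a_1},\dots,e_{a_J})$. Expanding this form at $(\zeta,\dots,\zeta)$ gives the first identity below, and summing over $s_1$ gives the second:
\begin{equation}\label{eq:polar}
\langle c,H(\zeta)\rangle=\frac{J^J}{J!}\sum_\alpha\omega_{\zeta,c}(\alpha)T(\alpha),\qquad\sum_\alpha\omega_{\zeta,c}(\alpha)=0 .
\end{equation}

Let $B\ge2$ be the least integer for which $\kappa=2^{2-B}RJ^J/J!$ satisfies $2^d\kappa\le\eta$, and put $\gamma=2^{-B-d-6}$. \emph{The verifier draws $\theta$ uniformly from the multiples of $\gamma$ in $[0,2^{-B})$ and sends it to the prover.} Define
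\[
U(z)=\frac12+\frac{T(z)}{4R}+\theta\in[0,1],\qquad t_\alpha=\lfloor2^BU(\alpha)\rfloor,\qquad S_k(\zeta)=\sum_\alpha\omega_{\zeta,e_k}(\alpha)\,t_\alpha .
\]
The map $S=(S_1,\dots,S_m)$ is homogeneous of degree $J$ and has integer coefficients. By \eqref{eq:polar}, $H_k(\zeta)=\kappa\sum_\alpha\omega_{\zeta,e_k}(\alpha)2^BU(\alpha)$. Hence $\norm{H-\kappa S}\le2^d\kappa\le\eta$ on $[-1,1]^{n+1}$, and
\begin{equation}\label{eq:surrogate}
\norm{f(x)-\kappa S(1,x)}\le2\eta\qquad(x\in X).
\end{equation}

Call $\theta$ \emph{good} if every $U(\alpha)$ is at distance at least $\gamma$ from $2^{-B}\Z$. Each index excludes at most two of the $2^{d+6}$ values of $\theta$. So $\theta$ is good with probability at least $31/32$.

\subsubsection{Stage 2: Removing the Inputs in Exact Arithmetic}

Let $G$ be the least power of two with $G\ge M/\eta$. A \emph{grid point} is a vector $\bar x\in\Z^n$ whose entries are odd and lie in $(-G,G)$. Every $x\in X$ is within $1/G$ of some $\bar x/G$. Let $\tilde o$ be the polynomial-time approximation of $o$ with error $\eta$, and for $y\in\Z^m$ put $\mathrm{val}(y)=\tilde o(\kappa G^{-J}y)$. By \eqref{eq:surrogate} and the Lipschitz bounds,
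\begin{equation}\label{eq:grid}
|\mathrm{val}(S(G,\bar x))-w(x)|\le4\eta\qquad\text{whenever }\norm{x-\bar x/G}\le1/G .
\end{equation}

\emph{The prover sends grid points $\bar x^-$ and $\bar x^+$.} The honest prover takes those nearest to a minimiser and a maximiser of $w$. Call a pair $(\bar x,y)$ \emph{bad} if one of the following holds:
\begin{itemize}
\item $\mathrm{val}(y)\notin[l-\eps/2,u+\eps/2]$;
\item $\bar x=\bar x^-$ and $\mathrm{val}(y)>l+\eps/2$;
\item $\bar x=\bar x^+$ and $\mathrm{val}(y)<u-\eps/2$.
\end{itemize}
Consider the statement
\begin{equation}\label{eq:Z}
\text{there is no grid point $\bar x$ for which $(\bar x,S(G,\bar x))$ is bad.}
\end{equation}
By \eqref{eq:grid}, it holds if the claim is $\eps/10$-accurate and $\bar x^\pm$ are chosen honestly. Conversely, if it holds for any choice of $\bar x^\pm$, then the claim is $\eps$-accurate.

Encode a grid point $\bar x$, and an integer vector $y$ in a range covering $\norm y\le2^{d+B}G^J$, as affine functions of Boolean variables with integer coefficients. This range contains every value $S(G,\bar x)$. Badness is decidable in polynomial time. By the Cook--Levin construction, the verifier can build a 3-CNF formula in these variables and auxiliary ones that can be satisfied, for given $(\bar x,y)$, exactly when the pair is bad. Let $b\in\{0,1\}^r$ collect all the variables, so that $r=\poly(n,m,J)$. Define
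\[
Q(b)=\sum_{k=1}^m\bigl(S_k(G,\bar x(b))-y_k(b)\bigr)^2+\sum_{\text{clauses }C}\ \prod_{\text{literals }\lambda\in C}(1-\lambda(b)).
\]
This is an integer polynomial of degree at most $2J$. It is nonnegative at Boolean points, and \eqref{eq:Z} holds if and only if it has no Boolean zero.

From the ranges above and the number of clauses, the verifier computes an integer $q_0\ge\max(\max_{b\in\{0,1\}^r}Q(b),\,240Jr^2)$ with $\log q_0=\poly(J,\log(2nm))$. \emph{The prover sends a prime $q\in(q_0,2q_0]$}, which the verifier tests for primality \cite{AKS}. Now \eqref{eq:Z} holds if and only if $\prod_bQ(b)\ne0$ in $\F_q$. We use the following known protocol, and recall its proof.

\begin{mylemma}[\cite{Sha,Shen}]\label{lem:shen}
Let $Q$ be a polynomial over $\F_q$ in $r$ variables, of degree at most $D\ge2$ in each. There is a protocol, with verifier time $\poly(r,D,\log q)$ and no access to $Q$, that takes a claimed value of $\prod_{b\in\{0,1\}^r}Q(b)$ and either rejects or outputs a claimed value of $Q$ at a point $b^*\in\F_q^r$. The honest prover turns a true claim into a true claim. Any prover turns a false claim into a true one with probability at most $3r^2D/q$.
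\end{mylemma}

\begin{proof}
Linearise $Q$. Then, for each variable $z_j$ in turn, replace the current polynomial $F$ by $F|_{z_j=0}\cdot F|_{z_j=1}$ and linearise. After at most $3r^2$ operations we reach the constant $\prod_bQ(b)$, and no individual degree exceeds $D$ on the way. The protocol undoes the operations in reverse order. For an operation on $z_j$, the prover sends the restriction of the preceding polynomial to the line in direction $j$ through the current point. The verifier checks the current claim against its values at $0$ and $1$, and moves to a random point of that line. A false claim forces a wrong polynomial, which agrees with the right one in at most $D$ points.
\end{proof}

\emph{The prover claims a nonzero value for $\prod_bQ(b)$, and the parties run Lemma~\ref{lem:shen}.} Let $\zeta\in\{0,\dots,q-1\}^{n+1}$ be the integer lift of $(G,\bar x(b^*))$. The prover sends $Y\in\F_q^m$, supposedly $S(\zeta)\bmod q$. The verifier checks that substituting $Y$ into the formula for $Q$ gives the claimed value of $Q(b^*)$, and sends a uniformly random $c\in\{0,\dots,q-1\}^m$. The prover answers with an integer $V$, and the verifier checks that $|V|\le2^{d+B}q^{J+1}$ and $V\equiv\langle c,Y\rangle\pmod q$. What remains to be proved is
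\begin{equation}\label{eq:V}
V=\sum_\alpha\omega_{\zeta,c}(\alpha)\,t_\alpha .
\end{equation}

The right-hand side is $\langle c,S(\zeta)\rangle$. If \eqref{eq:Z} holds, the honest prover passes all the checks and satisfies \eqref{eq:V}. If \eqref{eq:Z} fails, the initial claim is false. Except with probability $6Jr^2/q$, the verifier then rejects or $Y\not\equiv S(\zeta)$. In the latter case $\langle c,Y\rangle\not\equiv\langle c,S(\zeta)\rangle$ except with probability $1/q$. These probabilities sum to at most $1/20$. So, with probability at least $19/20$, the verifier rejects or \emph{the two sides of \eqref{eq:V} differ by at least $1$}. The number of rounds in this stage has had no effect on that gap.

\subsubsection{Stage 3: Proving the Rounding}

The integers $t_\alpha$ are defined by a discontinuous operation. When $\theta$ is good, a short sequence of cubic maps computes them approximately. Put $\Phi(y)=3y^2-2y^3$ and
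\[
\mathrm{sharpen}(y_1,y_2,y_3)=(y_1,\,y_2,\,\Phi(y_3)),\qquad \mathrm{shift}(y_1,y_2,y_3)=(y_1,\,2y_2-y_3,\,2y_2-y_3).
\]

\begin{mylemma}\label{lem:round}
For $\nu\in(0,1)$ there is an integer $N_0=O(B+\log\frac1{\gamma\nu})$ with the following property. Start from $(a,a,a)$ with $a\in[0,1]$, and perform $B$ rounds, each consisting of $N_0$ applications of $\mathrm{sharpen}$ and one of $\mathrm{shift}$. Then all states lie in $[0,1]^3$. If $a$ is at distance at least $\gamma$ from $2^{-B}\Z$, the final state satisfies $|2^By_1-y_2-\lfloor2^Ba\rfloor|\le\nu$.
\end{mylemma}

\begin{proof}
We have $0\le\Phi(y)\le y$ on $[0,\frac12]$ and $\Phi(1-y)=1-\Phi(y)$. A round replaces $y_2$ by $2y_2-\Phi^{N_0}(y_2)$, where $\Phi^{N_0}$ is the iterate. For $y_2\le\frac12$ this lies in $[0,1]$, and the other case is symmetric. So all states lie in $[0,1]^3$.

On $[\frac14,\frac12]$ the map $\Phi$ multiplies the distance from $\frac12$ by at least $11/8$, and on $[0,\frac14]$ it satisfies $\Phi(y)\le3y/4$. Put $\nu'=2^{-B}\min(\gamma/2,\nu)$. For a suitable $N_0=O(\log(1/\nu'))$, the value $\Phi^{N_0}(y)$ is therefore within $\nu'$ of $\mathbf 1[y\ge\frac12]$ whenever $|y-\frac12|\ge\gamma/2$.

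Let $r_i$ be the fractional part of $2^ia$. Then $r_0=a$ and $r_{i+1}=2r_i-\mathbf 1[r_i\ge\frac12]$, and the hypothesis on $a$ gives $|r_i-\frac12|\ge\gamma$ for $i<B$. We claim that $|y_2-r_i|\le(2^i-1)\nu'$ after $i$ rounds. If this holds for some $i<B$, then $y_2$ is on the same side of $\frac12$ as $r_i$ and at distance at least $\gamma/2$ from $\frac12$. The next round then at most doubles the error and adds $\nu'$, which proves the claim. At the end, $y_1=a$ and $|y_2-r_B|\le\nu$.
\end{proof}

Write $\omega=\omega_{\zeta,c}$, so that $|\omega|\le q^{J+1}$ on $[0,1]^d$. Take $\nu=2^{-d-2}q^{-J-1}$ in Lemma~\ref{lem:round}. We define a chain $F_0,\dots,F_\ell$ of polynomial maps on $[0,1]^d$, with one member for each operator $\Lambda_j$ or pointwise map that is applied.
\begin{enumerate}
\item Start from $F_0=(U,U,U)$ and linearise.
\item For each map in Lemma~\ref{lem:round} in turn, apply it pointwise and linearise.
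\item Apply $(y_1,y_2,y_3)\mapsto2^d\omega(z)(2^By_1-y_2)$ pointwise and linearise.
\end{enumerate}
The chain has length $\ell=O(dBN_0)$. Its last member is multilinear, so its value at the centre of the cube is the average of its Boolean values. If $\theta$ is good, Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:centre}
\Bigl|F_\ell(\tfrac12,\dots,\tfrac12)-\sum_\alpha\omega(\alpha)t_\alpha\Bigr|\le2^dq^{J+1}\nu=\frac14 .
\end{equation}

Pointwise maps are applied only to multilinear polynomials whose Boolean values lie in $[0,1]^3$, and such polynomials take values in $[0,1]^3$ on the whole cube. Put $\Gamma=2^{d+B+1}q^{J+1}$. Then every $F_i$ has norm at most $\Gamma$ and degree at most $J$ in each variable. Every pointwise step has the form $F_i(z)=\Psi_i(z,F_{i-1}(z))$, where the verifier can evaluate $\Psi_i$ exactly at rational points and $\Psi_i(z,\cdot)$ is $\Gamma$-Lipschitz on $[0,1]^3$.

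A claim about $F_i$ is a rational pair $(z,v)$ with $z\in[0,1]^d$, and its \emph{error} is $\norm{F_i(z)-v}$. Put
\[
N=20J\ell,\qquad\delta_i=\tfrac14(2\Gamma A_N)^{i-\ell}.
\]
\emph{The prover sends $v$, and the verifier checks that $|v-V|\le1/3$.} This gives a claim about $F_\ell$ at $z=(\frac12,\dots,\frac12)$. For $i=\ell,\dots,1$, the parties replace the claim $(z,v)$ about $F_i$ by a claim about $F_{i-1}$.
\begin{itemize}
\item If $F_i=\Psi_i(\cdot,F_{i-1})$, the prover sends $v'\in[0,1]^3$. The verifier checks that $\norm{\Psi_i(z,v')-v}\le\delta_i/2$. The new claim is $(z,v')$.
\item If $F_i=\Lambda_jF_{i-1}$, the prover sends a univariate polynomial $P$ of degree at most $J$, supposedly the restriction of $F_{i-1}$ to the line through $z$ in direction $j$. The verifier checks that $\norm{(1-z_j)P(0)+z_jP(1)-v}\le\delta_i/2$. It then draws $\tau\in I_N$ uniformly, and replaces $z_j$ by $\tau$ and $v$ by $P(\tau)$.
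\end{itemize}

\begin{mylemma}\label{lem:chain}
Suppose that $\theta$ is good. If \eqref{eq:V} holds, the honest prover passes these checks, and the final claim about $F_0$ has error at most $\delta_0/4$. If \eqref{eq:V} fails, then for any prover, the probability of passing the checks and ending with error at most $\delta_0$ is at most $1/20$.
\end{mylemma}

\begin{proof}
The honest prover sends every value, and every polynomial uniformly on $[0,1]$, to within $\delta_0/(4\Gamma)$. The first check passes by \eqref{eq:centre}. In each later check, the discrepancy is at most $(\Gamma+1)\delta_0/(4\Gamma)\le\delta_i/2$.

If \eqref{eq:V} fails, then by \eqref{eq:centre} the first claim has error at least $1-\frac14-\frac13>\delta_\ell$. Suppose that a claim about $F_i$ has error greater than $\delta_i$, and that the next check passes.

In a pointwise step, $\norm{\Psi_i(z,v')-\Psi_i(z,F_{i-1}(z))}>\delta_i/2$. So the new error exceeds $\delta_i/(2\Gamma)\ge\delta_{i-1}$.

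In a linearisation step, let $\Delta$ be the difference between $P$ and the true restriction. Since $z_j\in[0,1]$, one of $\norm{\Delta(0)}$ and $\norm{\Delta(1)}$ exceeds $\delta_i/2\ge A_N\delta_{i-1}$. By \eqref{eq:interp}, $\norm{\Delta(\tau)}\le\delta_{i-1}$ for at most $J$ values $\tau\in I_N$. A union bound over the steps gives the probability $\ell J/N=1/20$.
\end{proof}

\subsubsection{Stage 4: The Evaluation}

Let $(z,v)$ be the claim about $F_0$, and write $\xi(z)=(\xi_0,x)$ with $x\in X$. \emph{The prover sends $g_0,\dots,g_J$}, supposedly $f_0(x),\dots,f_J(x)$. The verifier computes
\[
\widehat U=\frac12+\theta+\frac1{4R}\sum_{j=0}^J\lambda_j\,\xi_0^{J-j}\langle E(z),g_j\rangle .
\]
\emph{It accepts if $\norm{(\widehat U,\widehat U,\widehat U)-v}\le\delta_0/2$ and the ray test accepts $g_0,\dots,g_J$ at $x$, with $\delta=\delta_0/2$.} Since $R\ge J+1$,
\begin{equation}\label{eq:last}
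|\widehat U-U(z)|\le\max_j\norm{g_j-f_j(x)} .
\end{equation}

\subsubsection{Correctness and Cost Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Completeness.} Suppose that the claim is $\eps/10$-accurate and $\theta$ is good. Then \eqref{eq:Z} holds, and the honest prover passes Stage 2 with \eqref{eq:V} true. By Lemma~\ref{lem:chain}, it passes Stage 3 with error at most $\delta_0/4$. It sends the $g_j$ with the accuracy of Lemma~\ref{lem:ray}(a), which is better than $\delta_0/4$. By \eqref{eq:last}, both checks of Stage 4 pass. The acceptance probability is therefore at least $31/32$.

\emph{Soundness.} Suppose that the claim is not $\eps$-accurate. Then \eqref{eq:Z} fails for every $\theta$ and all $\bar x^\pm$. Except with probability $\frac1{32}+\frac1{20}+\frac1{20}$, the verifier rejects or enters Stage 4 with a claim of error greater than $\delta_0$. If the first check there passes, then $|\widehat U-U(z)|>\delta_0/2$. By \eqref{eq:last} and Lemma~\ref{lem:ray}(b), the ray test then accepts with probability at most $1/20$. The total is less than $1/3$.

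\emph{Precision.} Call a quantity \emph{short} if it is at most $\poly(J,\log(2nm))$. Taken in the order in which they were defined, the quantities
\[
\log R,\quad d,\quad B,\quad\log\tfrac1\gamma,\quad\log G,\quad\log q,\quad\log\tfrac1\nu,\quad N_0,\quad\ell,\quad\log\Gamma,\quad\log\tfrac1{\delta_0},\quad\log\tfrac1h,\quad\log\tfrac1\beta
\]
are all short. The number $r$ of variables in Stage 2 need not be short, but it affects the later parameters only through $\log q$. The evaluation has precision $\lceil\log_2(8/\beta)\rceil$, which is short.

\emph{Time.} There are $O(r^2+\ell)$ rounds. Every number sent by the honest prover has short bit length. For the coefficients in Stage 3, this follows from \eqref{eq:interp} and $\norm{F_i}\le\Gamma$. The verifier rejects longer messages, so each of its checks takes time $\poly(n,m,J)$ in exact arithmetic.

\emph{The prover.} By the last statement of Lemma~\ref{lem:ray}, the prover can compute $f_j(x)$, and hence $U(z)$, to any polynomial number of bits from evaluations of $f$. For good $\theta$, this determines each $t_\alpha$ exactly. The prover can then find valid points $\bar x^\pm$ by enumeration, as a minimiser and a maximiser of $\mathrm{val}(S(G,\bar x))$. All other messages come from recursions of polynomial depth and univariate interpolation. In Stage 3, each level of the recursion magnifies numerical errors by at most $\Gamma$, so polynomially many bits suffice. The prover therefore runs in polynomial space.
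\end{proof}

\section{Proof of the Lower Bounds}

In this section $m=1$ and $o$ is the identity. The lower bounds on evaluations allow any amount of computation and communication.

\begin{mylemma}\label{lem:hide}
Suppose that a class contains the zero function, and a random function $f$ that always has $\max_Xf>\eps$. Suppose also that $\Pr[\,|f(x)|\ge2^{-p-1}]\le\pi_0$ for every $x\in X$. Then a certifier whose evaluations have precision at most $p$ makes at least $1/(3\pi_0)$ evaluations in the worst case.
\end{mylemma}

\begin{proof}
Let the verifier make at most $k$ evaluations, and consider the claim $(0,0)$. For the zero function, the honest prover is accepted with probability at least $2/3$. When the function is $f$, let a cheating prover behave as the honest prover does for zero. Fix the coins of both parties. The two executions coincide unless one of the points evaluated in the first has $|f(x)|\ge2^{-p-1}$, which has probability at most $k\pi_0$ over $f$. The claim is not $\eps$-accurate for any $f$, so $2/3-k\pi_0\le1/3$.
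\end{proof}

\subsection{ReLU Networks}

\begin{mytheorem}\label{thm:relu}
Every certifier for $\Net_{\relu}(2,K)$ makes at least $\frac13(K/(11\eps))^n$ evaluations in the worst case, whatever their precision.
\end{mytheorem}

\begin{proof}
Draw $y$ uniformly from $X$, and let
\[
f(x)=\relu\Bigl(2\eps-\frac K{2n}\sum_{i=1}^n\bigl(\relu(x_i-y_i)+\relu(y_i-x_i)\bigr)\Bigr).
\]
The layer norms are $1$, $K$ and $1$, and $\max_Xf=2\eps\le K$. The value $f(x)$ is exactly zero unless $\lVert x-y\rVert_1<4\eps n/K$. This event has probability at most $(4\eps n/K)^n/n!\le(4e\eps/K)^n$. Lemma~\ref{lem:hide} applies at every precision, and $4e<11$.
\end{proof}

\subsection{Sigmoid and Tanh Networks}

A nonzero sigmoid network cannot vanish on an open set, but it can stay below the rounding error on almost all of $X$.

\begin{mytheorem}\label{thm:prec}
Let $\sigma$ be sigmoid or tanh, let $1\le K\le n^{1/8}$, and let $\eps\le1/144$. A certifier for $\Net_\sigma(1,K)$ whose evaluations have precision at most
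\[
p=\tfrac1{100}\,e^{K/2}\ln(1/\eps)\log_2n
\]
makes at least $\frac16e^{\sqrt n/2}$ evaluations in the worst case.
\end{mytheorem}

\begin{proof}
Put $D=\lfloor\frac13e^{K/2}\ln\frac1{12\eps}\rfloor$. The expression inside the floor is at least $1$, and $\ln\frac1{12\eps}\ge\frac12\ln\frac1\eps$. So $D\ge\frac1{12}e^{K/2}\ln\frac1\eps$, and hence $p\le\frac D8\log_2n$. Define
\[
g(z)=\tanh^D(z/4)\,\sech\bigl((z-K)/4\bigr).
\]
This function is real on $\R$, holomorphic near the strip $|\im z|\le\pi$, and decays exponentially at both ends of the strip.

Let $s(t)=1/(1+e^{-t})$ be the sigmoid. For real $t$, integrate $g(z)/(1-e^{z-t})$ around the strip. The only pole is $z=t$, with residue $-g(t)$, and the kernel equals $s(t-b)$ at $z=b\pm i\pi$. Therefore
\[
g(t)=\int_\R s(t-b)\,\mu(b)\,db,\qquad\mu(b)=\frac1\pi\im g(b+i\pi).
\]
For real $a$ we have $|\tanh(a+i\pi/4)|=1$ and $|\sech(a+i\pi/4)|\le\sqrt2\sech a$. Hence $\int|\mu|\le4\sqrt2<6$. It follows that $\psi(t)=g(Kt)/6$ is a uniform limit on $[-1,1]$ of finite sums $\sum_ia_is(Kt-b_i)$ with $\sum_i|a_i|\le1$.

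For $K\ge1$ we have $\ln\tanh(K/4)\ge-3e^{-K/2}$, so $\psi(1)\ge2\eps$. For $|t|\le n^{-1/4}$,
\[
|\psi(t)|\le\tfrac16(K|t|/4)^D\le\tfrac16n^{-D/8}\le\tfrac16\,2^{-p}.
\]
Choose a finite sum $\tilde\psi$ so close to $\psi$ that $\tilde\psi(1)>\eps$, and $|\tilde\psi(t)|<2^{-p-1}$ for $|t|\le n^{-1/4}$.

Draw $y$ uniformly from $\{-1,1\}^n$ and put $f(x)=\tilde\psi(\langle y,x\rangle/n)$. This is a sigmoid network in $\Net_\sigma(1,K)$. Since $s(t)=\frac12+\frac12\tanh(t/2)$, it is also a tanh network in the corresponding class. We have $f(y)>\eps$. For each $x\in X$, Hoeffding's inequality gives $\Pr[|\langle y,x\rangle|>n^{3/4}]\le2e^{-\sqrt n/2}$. Lemma~\ref{lem:hide} completes the proof.
\end{proof}

The width of these networks grows with $p$. The theorem thus concerns verifiers whose cost is independent of the size of the network, as ours is.

\begin{mycorollary}\label{cor:threshold}
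Let $\sigma$ be sigmoid or tanh, and fix $L\ge1$ and $\eps\le1/144$. Output range analysis for scalar networks in $\Net_\sigma(L,K(n))$ has a certifier with verifier time polynomial in $n$ if and only if $K(n)=O(\log n)$. In that case one evaluation suffices.
\end{mycorollary}

\begin{proof}
If $K=O(\log n)$, then $J=\poly(n)$ in Theorem~\ref{thm:main}. Otherwise, apply Theorem~\ref{thm:prec} to the subclass with one hidden layer and norm bound $K'=\min(K,n^{1/8})$. The verifier needs time $\Omega(\min(e^{\sqrt n/2},e^{K'/2}))$, which is not polynomially bounded.
\end{proof}

\subsection{Necessity of the Prover}

Finally, the problem that we certify remains hard to solve when $K$, $L$ and $\eps$ are all constant.

\begin{myproposition}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the class $\Net_{\tanh}(1,2)$ has no certifier for $\eps=1/200$ whose verifier runs in polynomial time without consulting the prover.
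\end{myproposition}

\begin{proof}
The function $\chi(t)=2\tanh1-\tanh(1+t)-\tanh(1-t)$ is even and convex on $[-1,1]$, with $\chi(0)=0$ and $\frac12<\chi(1)<1$. Given a graph on $n$ vertices, let $f(x)$ be the average of $\chi((x_i-x_j)/2)$ over its edges $ij$. Then $f\in\Net_{\tanh}(1,2)$, its evaluations can be simulated in polynomial time, and $\min_Xf=0$. By convexity, the maximum is attained at a vertex of $X$. It therefore equals $\chi(1)$ times the fraction of edges in a maximum cut.

Run the verifier on the claims $(0,u)$ for all multiples $u$ of $\eps/10$ in $[0,1]$, taking majorities over repeated runs. With high probability some claim is accepted, and every accepted claim is $\eps$-accurate. A maximum cut contains at least half of the edges, so this estimates its size to within $2\%$. By H\aa stad's theorem \cite{Has}, approximating that size within any factor below $17/16$ is NP-hard.
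\end{proof}

\section{Conclusion}

Lipschitz optimisation makes no distinction between ReLU, sigmoid and tanh networks. Certification with an untrusted prover separates them. For ReLU, an assessor needs about as many evaluations as a grid search. For activations analytic in a strip, one evaluation is enough at any width and in any dimension, and for fixed depth and norm bound it needs only polylogarithmically many digits. For sigmoid and tanh, the exponential dependence on the norm bound is unavoidable when the width is unrestricted.

We have not determined the best exponents in the precision, or whether the factor $\sqrt L$ is needed. It also remains open whether the honest prover can be made as fast as an adaptive Lipschitz optimiser on the instances where such an optimiser does well.

\end{document}
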